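# The Sample Cost of Spectral Smoothness on Simple Graphs via Near-Optimal Density of Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph domain adaptation (GDA) bound of You et al. (2023) charges the spectral smoothness (SS) constant $C_\lambda$ of a filter to the domain divergence, and leaves the sampling error to an unspecified pseudo-dimension. We ask how small the sampling term can be on simple graphs with $N$ nodes, for one-layer, one-channel GNNs with bounded filters of unrestricted order. The answer depends on how finely graph eigenvalues fill the line. (**i**) For large $N$, every point of $[-1,1]$ outside a set of measure $2^{-N^{1/3}}$ lies within $2^{-N^2/\log^{17}N}$ of an adjacency eigenvalue of some $N$-node simple graph. The exponent is optimal up to the logarithmic factor. (**ii**) Consequently, for large $N$ and $C_\lambda\ge1$, every learner needs $\Omega(\min\{C_\lambda,2^{N^2/\log^{17}N}\})$ labeled graphs in the worst case, even without domain shift or label noise. (**iii**) We give a GDA bound for the same class with effective dimension $O(N^{3/2}\min\{C_\lambda,2^{N^2/2}\})$ and no SS in the divergence term. Up to a factor $O(N^{3/2})$, the sample cost is therefore linear in $C_\lambda$ up to $2^{N^{2-o(1)}}$, and this is also the scale at which it saturates.

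## 1 Introduction

Spectral regularization aims to make graph neural networks (GNNs) transfer by constraining their filters. You et al. (2023) support it with a bound on the target risk over graphs of a fixed size. Two filter constants enter that bound: the Lipschitz constant of the frequency response, called spectral smoothness (SS), and the maximum frequency response (MFR). Both control the coefficient of the domain divergence. The bound also has a sampling term, governed by a pseudo-dimension that is not evaluated.

Fixing the graph size offers a way to improve this term. A filter is only evaluated at eigenvalues, and simple graphs on $N$ nodes have finitely many of them. If these eigenvalues were tightly clustered, a rapidly varying filter would cost few additional samples. This raises the question: *On simple graphs of a fixed size, how many samples does a given SS budget cost?* We answer in three steps.

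(**i**) **Density of graph eigenvalues.** Almost every real number in $[-1,1]$ is approximated to $N^{2-o(1)}$ bits by an eigenvalue of an $N$-node graph (Theorem 1). An entire graph contains fewer than $N^2/2$ bits, so this is nearly optimal. This is our main result.

(**ii**) **A lower bound on the sampling term.** Any uniform bound must have a sampling term of order at least $\min\{1,\sqrt{C_\lambda/N_{\rm S}}\}$, where $N_{\rm S}$ is the source sample size. This holds for large $N$ and all $1\le C_\lambda\le 2^{N^2/\log^{17}N}$. In the same range, every learner needs $\Omega(C_\lambda)$ labels (Theorem 2).

(**iii**) **A nearly matching GDA bound.** For the one-layer, one-channel class, we attain the same dependence on $C_\lambda$ and remove SS from the divergence term (Theorem 3).

## 2 Related Works

**Bounds for GDA and spectral GNNs.** Liu et al. (2024) develop the Lipschitz analysis of You et al. (2023) for multi-layer models. Chuang & Jegelka (2022) give a transport bound under a different graph metric, and Martirosyan et al. (2026) prove generalization upper bounds for spectral GNNs. With arbitrary real edge weights, every frequency is available, and the capacity of Lipschitz filters follows from classical entropy estimates (Kolmogorov & Tikhomirov, 1959). With simple graphs of a fixed size, the available frequencies must first be located.

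**Locating graph eigenvalues.** Every totally real algebraic integer is an eigenvalue of a graph (Estes, 1992), and even of a tree (Salez, 2015). Shearer (1989) approximates prescribed spectral radii by caterpillars. Our Lemma 2 uses continued fractions in the same spirit. However, there are only $2^{O(N\log N)}$ trees or bounded-degree graphs on $N$ nodes. Such families cannot give more than $O(N\log N)$ bits of accuracy on a set of constant measure. We know of no earlier density result beyond this barrier.

**Counting spectra.** Abrams et al. (2022) construct many eigenvalues of nonsymmetric integer matrices and ask about the symmetric case. Koval & Kwan (2023) show that exponentially many graphs are determined by their spectrum. Xiang (2026) shows that almost all graphs are determined by their generalized spectrum, which implies that there are $2^{\Omega(N^2)}$ spectra. A count does not place an eigenvalue near a prescribed point, and our contribution is the passage from counting to covering. The weak count that we need (Lemma 3) is proved directly, with no claim of novelty. Its proof uses ideas of Wang & Xu (2006), Costello et al. (2006) and Odlyzko (1988).

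## 3 Preliminaries

**Problem setup.** Logarithms are in base 2. The letter $c$ denotes positive absolute constants, and all constants in $O(\cdot)$ are absolute.

Let $\mathcal G_N$ consist of the pairs $G=(A,X)$, where $A$ is the adjacency matrix of a simple undirected graph on $N$ nodes and $X\in\mathbb R^N$ has $\|X\|_2\le1$. Let $\mathcal E_N$ be the set of all eigenvalues of all such $A$. The matching distance is

$$\eta(G_1,G_2)=\min_P\big\{\|X_1-PX_2\|_2+\|A_1-PA_2P^{\mathsf T}\|_{\mathsf F}\big\},$$

where $P$ ranges over permutation matrices. The associated Wasserstein distance is $W_1$.

For $C_\lambda\ge1$, a real polynomial $\mathcal S$ is *admissible* if $|\mathcal S|\le1$ (MFR) and $|\mathcal S'|\le C_\lambda$ (SS) on $[-N,N]$. Its degree is unrestricted. The class $\mathcal H$ consists of the functions

$$h_{\mathcal S}(G)=\min\Big\{1,\ \sum_{i=1}^N\mathrm{ReLU}\big((\mathcal S(A)X)_i\big)\Big\},\qquad \mathcal S\text{ admissible}.$$

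This is the architecture in Lemma 1 of You et al. (2023), with one channel, unit weight, sum readout and a 1-Lipschitz discriminator. Our lower bounds also hold for every class containing $\mathcal H$.

Given a labeling function $\hat h:\mathcal G_N\to[0,1]$, the source and target risks $\epsilon_{\rm S}(h),\epsilon_{\rm T}(h)$ are the expectations of $|h-\hat h|$ under $\mathbb P_{\rm S},\mathbb P_{\rm T}$. The empirical risk on $N_{\rm S}$ i.i.d. source graphs is $\hat\epsilon_{\rm S}(h)$. We put $\omega=\inf_{h\in\mathcal H}\{\epsilon_{\rm S}(h)+\epsilon_{\rm T}(h)\}$.

**The existing bound.** Corollary 1 of You et al. (2023) states that, with probability at least $1-\delta$,

$$\epsilon_{\rm T}(h)\le\hat\epsilon_{\rm S}(h)+\sqrt{\frac{4d\ln(eN_{\rm S}/d)+\ln(1/\delta)}{N_{\rm S}}}+2C_fC_gW_1(\mathbb P_{\rm S},\mathbb P_{\rm T})+\omega. \tag{1}$$

Here $d$ is the pseudo-dimension of the class, and $C_f,C_g$ are Lipschitz constants of the encoder and discriminator. Their estimate of $C_f$ grows linearly with $C_\lambda$.

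## 4 Methods

### 4.1 Near-Optimal Density of Graph Eigenvalues

Write $D_N=2^{N^2/\log^{17}N}$.

**Theorem 1.** For all sufficiently large $N$:

(a) The set of $x\in[-1,1]$ with $\operatorname{dist}(x,\mathcal E_N)>1/D_N$ has Lebesgue measure at most $2^{-N^{1/3}}$.

(b) Every $x\in[-1,1]$ has $\operatorname{dist}(x,\mathcal E_N)\le2^{-cN}$.

*Proof.* See Appendix F.

Both distance exponents are optimal up to logarithmic factors. Since $|\mathcal E_N|\le N2^{N(N-1)/2}$, the $2^{-N^2/2}$-neighborhood of $\mathcal E_N$ has measure at most $2N2^{-N/2}$. Together with (a) and the Borel–Cantelli lemma, this gives

$$\operatorname{dist}(x,\mathcal E_N)=2^{-N^{2-o(1)}}\quad\text{for almost every }x\in[-1,1].$$

Also, the product of the nonzero eigenvalues of a graph is a nonzero integer, so $\mathcal E_N$ misses $(0,N^{-N})$. Thus (b) is nearly sharp, and (a) must have an exceptional set.

For the construction, fix a transcendental $x\in[-1,1]$. A *gadget* of size $n$ is a pair $(M,b)$, where $M$ is a symmetric $n\times n$ matrix, $b$ is a vector, and all entries lie in $\{-3,\dots,3\}$. Its *response* is the rational function $b^{\mathsf T}(tI-M)^{-1}b$. The *cost* of a real number $v$ is the least size of a gadget whose response at $t=x$ equals $v$. It is infinite if no such gadget exists, and zero for $v=0$. Transcendence ensures that every $xI-M$ is invertible. The constants below do not depend on $x$.

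The first two lemmas reduce the problem to approximating $x$ cheaply, and do so at linear cost per bit.

**Lemma 1.** If $v$ has cost at most $N/8-1$, then $\operatorname{dist}(x,\mathcal E_N)\le|x-v|$.

**Lemma 2.** For every $y\in\mathbb R$ and integer $j\ge0$, some $v$ of cost $O(1+|y|+j)$ satisfies $|v-y|\le\frac14(\frac34)^j$.

*Proof.* See Appendix A for both lemmas.

Dense gadgets provide many more values. For most $x$, these values are separated.

**Lemma 3.** For large $n$, at least $2^{cn^2/\log^2n}$ numbers in $[-1,1]$ have cost at most $n$.

*Proof.* See Appendix B.

**Lemma 4.** For large $n$, there is a set $\Omega_n$ of measure at most $n^{-3n}$ such that, if $x\notin\Omega_n$, distinct numbers of cost at most $n$ differ by at least $n^{-90n^2}$.

*Proof.* See Appendix C.

Fix a large $N$ and put $T_0=\lceil N^{3/4}\rceil$. Call $x\in[-1,1]$ *generic* if it is transcendental and avoids $\Omega_n$ for all $n\ge N^{1/3}$. The other points have measure at most $2^{-N^{1/3}}$.

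For generic $x$ and real $T\ge T_0$, apply Lemmas 3 and 4 with $n=\lfloor\sqrt{T/(90\log T)}\rfloor\ge N^{1/3}$. We obtain a set $V_T\subset[-1,1]$ such that

$$V_T\text{ is }2^{-T}\text{-separated},\qquad |V_T|\ge2^{cT/\log^3T},\qquad \operatorname{cost}(v)\le\sqrt T\ \ (v\in V_T). \tag{2}$$

We have no control over where the points of $V_T$ lie. However, two of them must be very close. Connecting their gadgets with opposite signs nearly cancels a signal, which lets us shrink a set of values by a prescribed factor at low cost.

**Lemma 5.** Let $x$ be generic and $0\le s\le N^2$. There is a smooth map $\Phi_s:[-1,1]\to[-1,1]$ with $2^{-s-3}\le\Phi_s'\le2^{-s+16}$ and

$$\operatorname{cost}(\Phi_s(v))\le\operatorname{cost}(v)+O(\sqrt s\log^3N+T_0).$$

*Proof.* See Appendix D.

A set satisfying (2) branches at many binary scales. Shrinking it translates those scales, and a few translates cover all the scales that we need. The sum of the shrunken sets then approximates every point of an interval.

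**Lemma 6.** Let $x$ be generic and let $L$ be an integer with $T_0\le L\le N^2/3$. There are $k=O(\log^6N)$ and an interval $I\subset[-k,k]$ of length at least $2^{-T_0}$ such that every $y\in I$ is within $k2^{17-L}$ of a number of cost $O(\sqrt L\log^8N+T_0\log^6N)$.

*Proof.* See Appendix E.

### 4.2 Lower Bound on the Sampling Term

**Theorem 2.** Let $N$ be sufficiently large, $C_\lambda\ge1$ and $\underline d=\min\{C_\lambda,D_N\}$. There is a distribution $\mathbb P$ on $\mathcal G_N$ such that the following hold when $\mathbb P_{\rm S}=\mathbb P_{\rm T}=\mathbb P$.

(a) For the labeling function $\hat h=0\in\mathcal H$ and every $N_{\rm S}\ge1$,

$$\mathbb E\sup_{h\in\mathcal H}\big\{\epsilon_{\rm T}(h)-\hat\epsilon_{\rm S}(h)\big\}\ge\frac1{64}\min\Big\{1,\sqrt{\underline d/N_{\rm S}}\Big\}.$$

(b) If $N_{\rm S}\le\underline d/8$, every learner has expected target risk at least $1/16$ for some $\hat h\in\mathcal H$. The learner may be randomized, may know $\mathbb P$, and may output a function outside $\mathcal H$.

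Moreover, the pseudo-dimension of $\mathcal H$ is at least $D_N/2$, whatever the value of $C_\lambda$.

*Proof.* See Appendix G.

In these examples $W_1=\omega=0$, so neither term can absorb the error. Since the domains coincide, (b) also applies in the semi-supervised setting, with $N_{\rm S}$ replaced by the total number of labels.

### 4.3 A Nearly Matching GDA Bound

By Theorem 2, the pseudo-dimension in (1) remains enormous even at $C_\lambda=1$. A standard scale-sensitive argument recovers the benefit of regularization.

**Theorem 3.** Let $N\ge1$, $C_\lambda\ge1$ and $\overline d=\min\{C_\lambda,2^{N^2/2}\}$. For any distributions $\mathbb P_{\rm S},\mathbb P_{\rm T}$ on $\mathcal G_N$ and any measurable $\hat h:\mathcal G_N\to[0,1]$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$\epsilon_{\rm T}(h)\le\hat\epsilon_{\rm S}(h)+O\Bigg(\sqrt{\frac{N^{3/2}\,\overline d+\ln(1/\delta)}{N_{\rm S}}}\Bigg)+2\sqrt N\,W_1(\mathbb P_{\rm S},\mathbb P_{\rm T})+\omega. \tag{3}$$

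Conversely, for $0<w\le1$, every learner has expected target risk at least $\frac12\min\{1,\sqrt Nw\}$ on some instance with $W_1=w$ and $\hat h\in\mathcal H$, however many source labels it receives.

*Proof.* See Appendix H.

**What does this say about regularization?** Suppose that there is no shift and $\hat h\in\mathcal H$. For large $N$, the worst-case number of labels needed for expected risk $1/20$ lies between $\underline d/8$ and $O(N^{3/2}\overline d)$. The upper bound is attained by any $h\in\mathcal H$ that fits the sample. For this class on simple graphs, MFR suffices to control the divergence term, while SS controls the number of labels.

## 5 Conclusions

Eigenvalues of $N$-node simple graphs approximate a typical frequency in $[-1,1]$ to $N^{2-o(1)}$ bits. Fixing the graph size therefore caps the sample cost of a large SS constant only at the scale $2^{N^{2-o(1)}}$.

The result is asymptotic: Theorem 1(a) improves on the elementary bound (b) only for very large $N$. We have not optimized the power 17, and we do not prove that the logarithmic factor can be removed. The factor $N^{3/2}$ between the sample bounds also remains open.

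## References

A. Abrams, Z. Landau, J. Pommersheim, and N. Srivastava. On eigenvalue gaps of integer matrices. arXiv:2212.07032, 2022.

S. Astels. Cantor sets and numbers with restricted partial quotients. *Trans. AMS*, 352, 2000.

C.-Y. Chuang and S. Jegelka. Tree mover's distance: Bridging graph metrics and stability of graph neural networks. *NeurIPS*, 2022.

K. Costello, T. Tao, and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*, 135, 2006.

D. Estes. Eigenvalues of symmetric integer matrices. *J. Number Theory*, 42, 1992.

M. Hall. On the sum and product of continued fractions. *Ann. of Math.*, 48, 1947.

A. Kolmogorov and V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

I. Koval and M. Kwan. Exponentially many graphs are determined by their spectrum. arXiv:2309.09788, 2023.

M. Liu et al. Rethinking propagation for unsupervised graph domain adaptation. arXiv:2402.05660, 2024.

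K. Mahler. Über das Maß der Menge aller S-Zahlen. *Math. Ann.*, 106, 1932.

V. Martirosyan, D. Malitesta, H. Talbot, J. Giraldo, and F. Malliaros. Generalization bounds for spectral GNNs via Fourier domain analysis. arXiv:2604.00918, 2026.

A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*, 47, 1988.

J. Salez. Every totally real algebraic integer is a tree eigenvalue. *J. Combin. Theory B*, 111, 2015.

J. Shearer. On the distribution of the maximum eigenvalue of graphs. *Linear Algebra Appl.*, 114/115, 1989.

M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

W. Wang and C.-X. Xu. A sufficient condition for a family of graphs being determined by their generalized spectra. *European J. Combin.*, 27, 2006.

Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047, 2026.

Y. You, T. Chen, Z. Wang, and Y. Shen. Graph domain adaptation via theory-grounded spectral regularization. *ICLR*, 2023.

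# Appendix

## A Proofs for Lemmas 1 and 2

We use two operations:

$$\operatorname{cost}(u+v)\le\operatorname{cost}(u)+\operatorname{cost}(v),\qquad \operatorname{cost}\Big(\frac1{x-a-v}\Big)\le\operatorname{cost}(v)+1, \tag{4}$$

where $a\in\{-3,\dots,3\}$. The first is the direct sum of gadgets. For the second, replace a gadget $(M,b)$ for $v$ by the matrix $M'=\begin{pmatrix}a&b^{\mathsf T}\\b&M\end{pmatrix}$ and the vector $e_1$, and take a Schur complement.

**Lemma 1.** With $a=0$, we have $|x-v|^{-1}\le\|(xI-M')^{-1}\|_{\rm op}$. Hence $M'$ has an eigenvalue $\lambda$ with $|x-\lambda|\le|x-v|$. Let $u$ be a corresponding eigenvector.

Let $\xi$ be a nontrivial character of $\mathbb F_2^3$. It equals $1$ on three nonzero elements and $-1$ on four. For each $j\in\{-3,\dots,3\}$, there is therefore a simple Cayley graph on $\mathbb F_2^3$ whose adjacency matrix $R_j$ satisfies $R_j\xi=j\xi$.

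Replace each entry $j$ of $M'$ by the block $R_j$. The result is a symmetric 0/1 matrix with zero diagonal and order at most $N$. It has eigenvector $u\otimes\xi$ with eigenvalue $\lambda$. Adding isolated nodes shows that $\lambda\in\mathcal E_N$. ∎

**Lemma 2.** The numbers $1/(x+3)\in[\frac14,\frac12]$ and $1/(x-3)\in[-\frac12,-\frac14]$ have cost 1. Taking multiples, we find in every closed interval of length $\frac12$ a number $w$ of cost at most $4|w|$. This proves the case $j=0$.

For $j\ge1$, choose such a $w$ with $y-w\in[\frac14,\frac34]$, and put $y'=x-1/(y-w)$. Then $|y'|\le5$ and $x-y'\ge\frac43$. Let $v'$ approximate $y'$ as in the case $j-1$, so that $x-v'\ge1$. The number $v=w+1/(x-v')$ satisfies

$$|v-y|=\frac{|v'-y'|}{(x-v')(x-y')}\le\frac34|v'-y'|.$$

The first step costs $O(1+|y|)$, and each later step costs $O(1)$. ∎

## B Proof for Lemma 3

We use Odlyzko's observation. Over any field, a vector with independent coordinates, each uniform on two distinct values, lies in a fixed subspace of codimension $\nu$ with probability at most $2^{-\nu}$. Indeed, on that subspace some $\nu$ coordinates are determined by the others.

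Let $J$ be the adjacency matrix of the path $1,2,\dots,n$, and let $Z$ be that of a uniformly random graph. Put $M=J+2Z$, and let $M_k$ be its leading $k\times k$ block. The integer

$$\Delta_k=\det[e_1,M_ke_1,\dots,M_k^{k-1}e_1]$$

is odd, because this matrix is unitriangular modulo 2. Hadamard's inequality gives $|\Delta_k|\le(3n)^{n^2}$, so $\Delta_k$ has at most $n^3$ prime divisors.

Call $(p,\theta)$ *critical at step $k$* if the prime $p$ divides $\Delta_k$ and $\theta\in\overline{\mathbb F}_p$ is an eigenvalue of $M_k$. There are at most $n^4$ such pairs. They are determined by $M_k$, and all have $p$ odd.

**Eigenspaces are small.** Let $\nu_k(p,\theta)$ be the nullity of $M_k-\theta I$ over $\overline{\mathbb F}_p$, and put $q=\lceil6\log n\rceil$. If $p\nmid\Delta_k$, then $e_1$ is a cyclic vector and $\nu_k\le1$.

Always $\nu_{k+1}\le\nu_k+1$. Moreover, $\nu_{k+1}\le\nu_k$ unless the new column above the diagonal lies in the column space of $M_k-\theta I$. Given $M_k$, this has probability at most $n^{-6}$ for each critical pair with $\nu_k\ge q$. A union bound over steps and critical pairs shows that, with probability at least $1-1/n$, we have $\nu_n(p,\theta)\le q$ for all $p,\theta$.

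**A few vectors generate $\mathbb Z^n$.** Fix such an $M$. Put $r=5q$ and $b_0=e_1$, and choose $b_1,\dots,b_r$ independently and uniformly from $\{0,1\}^n$.

For a pair critical at step $n$, let $E_i$ be the subspace of its eigenspace orthogonal to $b_1,\dots,b_i$. While $E_i\ne0$, the next vector lowers its dimension with probability at least $\frac12$. Thus the expectation of $2^{\dim E_i}\mathbf 1\{E_i\ne0\}$ is multiplied by at most $\frac34$ at each step, and

$$\Pr(E_r\ne0)\le2^q(3/4)^{5q}\le n^{-6}.$$

With probability at least $1-n^{-2}$, all these spaces $E_r$ vanish.

In that event, the vectors $M^kb_i$, with $k\ge0$ and $0\le i\le r$, generate $\mathbb Z^n$. To see this, note that the index of the lattice they generate divides $\Delta_n$. If a prime $p$ divided the index, their annihilator in $\overline{\mathbb F}_p^{\,n}$ would be nonzero. It is $M$-invariant by symmetry, so it would contain an eigenvector orthogonal to every $b_i$, a contradiction.

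By averaging, we can fix $b_1,\dots,b_r$ so that this generation property holds for at least half of the matrices $M$. Call those matrices good.

**Counting responses.** The expansions at infinity of the $(r+1)^2$ responses of $(M,b_i+b_j)$ determine all numbers $b_i^{\mathsf T}M^kb_j$. Suppose two good matrices $M,M'$ have the same list of responses. Then the families $(M^kb_i)$ and $(M'^kb_i)$ have the same Gram matrix, so an orthogonal matrix $Q$ maps one to the other.

We have $QM=M'Q$ and $Q\mathbb Z^n=\mathbb Z^n$. The latter makes $Q$ a signed permutation matrix. Each list thus comes from at most $2^nn!$ good matrices, and the number of distinct responses is at least

$$\Big(2^{\binom n2-1}\big/(2^nn!)\Big)^{1/(r+1)^2}\ge2^{cn^2/\log^2n}.$$

Their values $v$ at $x$ are distinct, because $x$ is transcendental. For some $a\in\{-1,1\}$, at least half of them satisfy $|x-a-v|\ge1$. By (4), the numbers $1/(x-a-v)$ are then distinct points of $[-1,1]$ of cost at most $n+1$. Replacing $n$ by $n-1$ finishes the proof. ∎

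## C Proof for Lemma 4

This is the classical argument of Mahler (1932), made uniform in the degree. For a polynomial $Q=a\prod_{i=1}^k(t-\alpha_i)$, let $\mathsf M(Q)=|a|\prod_i\max\{1,|\alpha_i|\}$. This Mahler measure is multiplicative, is at least 1 for nonzero integer polynomials, and is at most $\max_{|t|=1}|Q(t)|$. The sum $\|Q\|_1$ of the absolute coefficients is at most $2^k\mathsf M(Q)$.

Put $H=n^{3n}$. For $1\le k\le2n$, there are at most $(2H^2+1)^{k+1}\le H^{6k}$ integer polynomials of degree $k$ with $\|Q\|_1\le H^2$. They have at most $H^{7k}$ complex roots. Let $\Omega_n$ consist of the real points within $H^{-9k}$ of such a root, for some $k$. Its measure is at most $\sum_{k\ge1}2H^{-2k}\le1/H$.

Let $x\notin\Omega_n$. Let $Q\in\mathbb Z[t]$ be irreducible of degree $1\le k\le2n$ with $\mathsf M(Q)\le H$, so that $\|Q\|_1\le H^2$. Let $\alpha_1$ be its root nearest to $x$. The resultant of $Q$ and $Q'$ is a nonzero integer, whence

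$$1\le|a|^{k-1}\prod_i|Q'(\alpha_i)|\le|Q'(\alpha_1)|\,\big(kH^2\,\mathsf M(Q)\big)^{k-1}\le|Q'(\alpha_1)|H^{4k}.$$

Since $|x-\alpha_i|\ge\frac12|\alpha_1-\alpha_i|$, it follows that

$$|Q(x)|\ge2^{1-k}|Q'(\alpha_1)|\,|x-\alpha_1|\ge H^{-14k}.$$

By factorization, every nonzero $P\in\mathbb Z[t]$ with $\deg P\le2n$ and $\mathsf M(P)\le H$ has $|P(x)|\ge H^{-28n}$.

A gadget of size at most $n$ has response $\psi/\chi$, where $\chi=\det(tI-M)$ and $\psi=b^{\mathsf T}\operatorname{adj}(tI-M)b$. On $|t|\le1$, we have $|\chi|\le(4n)^n$ and $|\psi|\le9n(4n)^{n-1}$.

The difference of two distinct responses is therefore a ratio of nonzero integer polynomials of degree at most $2n$. For large $n$, both are bounded by $H$ on the unit disc. The absolute value of the difference at $x$ is at least $H^{-28n-1}\ge n^{-90n^2}$. ∎

## D Proof for Lemma 5

**One bridge.** The construction imitates a nearly balanced electrical bridge. Let $u,u'\in[-1,1]$ have gadgets $(M,b),(M',b')$, and suppose that $\gamma=u-u'$ satisfies $0<|\gamma|\le1$. By Lemma 2, choose $w$ of cost $O(1)$ with $\alpha=x-u-u'-w\in[3,4]$.

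Given a gadget for $v\in[-1,1]$, introduce two new indices, with a zero $2\times2$ block, and attach disjoint gadgets as follows:

- Join $M$ to the two indices by the columns $b,b$.
- Join $M'$ to them by the columns $b',-b'$.
- Join a separate gadget for $w$ to each index, using its vector as the column.
- Join the gadget for $v$ to the second index in the same way.

Call the resulting symmetric matrix $M''$. The Schur complement of $xI-M''$ on the two new indices is

$$\begin{pmatrix}\alpha&-\gamma\\-\gamma&\alpha-v\end{pmatrix}.$$

The gadget $(M'',e_1)$ therefore has value

$$B(v)=\frac{\alpha-v}{\beta(v)},\qquad \beta(v)=\alpha(\alpha-v)-\gamma^2\in[5,20].$$

Applying $B$ adds at most $\operatorname{cost}(u)+\operatorname{cost}(u')+O(1)$ to the cost. The map $B$ sends $[-1,1]$ into itself, and there

$$B'=\frac{\gamma^2}{\beta^2}\in\Big[\frac{\gamma^2}{400},\frac{\gamma^2}{25}\Big],\qquad |(\ln B')'|=\frac{2\alpha}\beta\le\frac85.$$

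By the chain rule, every composition $\Phi$ of bridges has $|(\ln\Phi')'|\le\frac85\sum_{j\ge0}25^{-j}<2$. Hence

$$\tfrac18\Phi'(0)\le\Phi'(v)\le8\Phi'(0)\qquad(|v|\le1). \tag{5}$$

**Choosing the bridges.** Start with the identity map and append bridges one at a time. Track $\rho=s+\log\Phi'(0)$, which initially equals $s$.

While $\rho\ge3T_0$, take $u,u'$ to be a closest pair in $V_{\rho/3}$. By (2), the pigeonhole principle and $\rho\le N^2$,

$$2^{-\rho/3}\le|\gamma|\le2^{-c\rho/\log^3N}.$$

This bridge costs $O(\sqrt\rho)$. It decreases $\rho$ by at least $c\rho/\log^3N$ and by at most $2\rho/3+9$. Thus $\rho$ stays nonnegative and decreases geometrically. These steps cost $O(\sqrt s\log^3N)$ in total.

Afterwards, while $\rho\ge13$, take $u=1/(x+3)$ and $u'=0$. Each such bridge costs $O(1)$ and decreases $\rho$ by between 6 and 13. These steps cost $O(T_0)$ in total.

We finish with $0\le\rho<13$, and (5) gives the derivative bounds. ∎

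## E Proof for Lemma 6

**Step 1: a regular subset.** A *tower* of height 0 is a single point. A tower of height $m$ with integer scales $t_1>\dots>t_m$ is a union of two towers of height $m-1$, called its children, such that:

- both children have scales $t_1,\dots,t_{m-1}$;
- one child lies entirely to the left of the other;
- the union has diameter in $[2^{-t_m},2^{1-t_m})$.

We claim that, for integer $T\ge T_0$, the set $V_T$ contains a tower of height at least $cT/\log^4T$ with scales in $\{-1,\dots,T\}$.

Start with the points of $V_T$ in increasing order. In each round, pair consecutive towers, discarding one if necessary. The diameter of each union determines one of $T+2$ scales. Keep the unions with the most frequent scale.

The convex hulls remain disjoint. The diameter of a union exceeds the sum of its children's diameters, so the scales strictly decrease. Whenever at least two towers remain, a round divides their number by at most $3(T+2)$. We can therefore perform at least $\lfloor\log|V_T|/\log(3T+6)\rfloor$ rounds, and (2) proves the claim.

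**Step 2: covering all scales.** For each $T\in\{T_0,2T_0,4T_0,\dots\}$ with $T\le L$, fix such a tower $Y_T$, with scale set $\Sigma_T$.

For a uniformly random $s\in\{0,\dots,2T+1\}$, each integer in $[T,2T]$ belongs to $\Sigma_T+s$ with probability

$$|\Sigma_T|/(2T+2)\ge c/\log^4N.$$

By independent sampling and a union bound, some $O(\log^5N)$ translates of $\Sigma_T$ cover all these integers.

For each $T$ and each chosen shift $s\le2L+1\le N^2$, take $2^{22}$ copies of the set $\Phi_s(Y_T)$. List all the copies as $U_1,\dots,U_k\subset[-1,1]$. Then $k=O(\log^6N)$. By (2), (4) and Lemma 5, every element of $U_1+\dots+U_k$ has cost

$$O\Big(\sum_T\log^5N\,\big(\sqrt T\log^3N+T_0\big)\Big)=O\big(\sqrt L\log^8N+T_0\log^6N\big). \tag{6}$$

Since $\Phi_s$ is increasing, each $U_i$ inherits an ordered binary tree of subsets, which we call *blocks*. Give the image of a subtower with top scale $t$ the *level* $s+t$, and give single points level $\infty$. These blocks have three properties:

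1. Within one $U_i$, all root-to-leaf paths have the same strictly increasing sequence of levels.
2. A block of finite level $\ell$ has diameter between $2^{-\ell-3}$ and $2^{17-\ell}$.
3. Each integer in $[T_0,L]$ occurs as a level in at least $2^{22}$ of the $U_i$.

**Step 3: filling an interval.** We use the interval-splitting argument for sums of Cantor sets (Hall, 1947; Astels, 2000).

An *$\ell$-selection* chooses from each $U_i$ one block that is maximal under inclusion among the blocks of level at least $\ell$. Its *span* is the sum of the convex hulls of the chosen blocks. Let $I$ be the span of any $T_0$-selection. Then $I\subset[-k,k]$, and properties 1–3 give $|I|\ge2^{22}\cdot2^{-T_0-3}\ge2^{-T_0}$.

Fix $y\in I$. Suppose that $y$ lies in the span of an $\ell$-selection, where $T_0\le\ell<L$. We replace the chosen blocks of level $\ell$ by children, one block at a time, keeping $y$ in the span.

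Let $[a,b]$ be the hull of the block being replaced, and let $K$ be the sum of the other current hulls. Every $U_i$ that has a level $\ell+1$ currently contributes a block of level $\ell$ or $\ell+1$. Therefore

$$|K|\ge(2^{22}-1)2^{-\ell-4}\ge2^{17-\ell}\ge b-a.$$

It follows that $[a,b]+K=(a+K)\cup(b+K)$. The left child contains $a$ and the right child contains $b$, so one of the two replacements keeps $y$ in the span. After all the replacements, we have an $(\ell+1)$-selection.

By induction, $y$ lies in the span of an $L$-selection. That span has length at most $k2^{17-L}$, and its left endpoint belongs to $U_1+\dots+U_k$. Now apply (6). ∎

## F Proof for Theorem 1

For (a), it suffices to consider generic $x$. Apply Lemma 6 with $L=\lceil2N^2/\log^{17}N\rceil$. By Lemma 2, there is a number $w$ of cost $O(k+T_0)$ with $x-w\in I$. Lemma 6 then gives a number $z$ with

$$|x-w-z|\le k2^{17-L}\le2^{-L/2}\le1/D_N.$$

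The cost of $w+z$ is

$$O\big(\sqrt L\log^8N+N^{3/4}\log^6N\big)=O\big(N/\sqrt{\log N}\big).$$

This is at most $N/8-1$ for large $N$, so Lemma 1 applies.

For (b), use Lemma 2 with $y=x$ and $j=\lfloor cN\rfloor$ for a small $c$, followed by Lemma 1. This proves the bound for transcendental $x$. It extends to all of $[-1,1]$ by continuity. ∎

## G Proof for Theorem 2

**Separated frequencies.** Choose a maximal $(1/\underline d)$-separated subset $\{\lambda_1,\dots,\lambda_m\}$ of $\mathcal E_N$ containing 0 and 1. Its $(2/\underline d)$-neighborhood contains the $(1/D_N)$-neighborhood of $\mathcal E_N$, which has measure at least 1 by Theorem 1. Hence $m\ge\max\{2,\underline d/4\}$.

For each $\lambda\in\mathcal E_N$, choose a graph with adjacency matrix $A$ and an eigenvector $u$ for $\lambda$. Fix the sign of $u$ so that its positive part satisfies $\|u_+\|_1\ge\frac12\|u\|_1$. Then $G_\lambda=(A,u/(2\|u_+\|_1))$ belongs to $\mathcal G_N$, and

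$$h_{\mathcal S}(G_\lambda)=\mathcal S(\lambda)/2\quad\text{whenever }0\le\mathcal S(\lambda)\le1. \tag{7}$$

Every assignment of values in $\{0,\frac12\}$ to the $\lambda_i$ is realized by an admissible polynomial. To see this, join consecutive values by cubics with zero endpoint derivatives, and extend by constants. The resulting $C^1$ function takes values in $[0,\frac12]$ and has slope at most $\frac34\underline d\le\frac34C_\lambda$ in absolute value. Approximate it by polynomials in $C^1[-N,N]$, and correct the values at the $\lambda_i$ by Lagrange interpolation. The corrections tend to zero in $C^1$, so the polynomials are eventually admissible.

By (7), $\mathcal H$ realizes every labeling in $\{0,\frac14\}^m$ of $G_{\lambda_1},\dots,G_{\lambda_m}$. Let $\mathbb P$ be uniform on these graphs.

**Part (a).** Let $n_i$ count the occurrences of $G_{\lambda_i}$ in the sample, and put $\mu=N_{\rm S}/m$. Choose $h$ to equal $\frac14$ where $n_i<\mu$ and 0 on the other graphs. Then

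$$\epsilon_{\rm T}(h)-\hat\epsilon_{\rm S}(h)=\frac1{8N_{\rm S}}\sum_i|n_i-\mu|.$$

The centered binomial variable $Y=n_1-\mu$ has variance $\sigma^2\ge\mu/2$ and fourth moment at most $\sigma^2+3\sigma^4$. Hölder's inequality gives

$$\mathbb E|Y|\ge\frac{\sigma^3}{\sqrt{\mathbb EY^4}}\ge\frac14\min\{\mu,\sqrt\mu\}.$$

The expected supremum is thus at least $\frac1{32}\min\{1,\sqrt{m/N_{\rm S}}\}$. Since $m\ge\underline d/4$, part (a) follows.

**Part (b).** Choose the labeling uniformly from $\{0,\frac14\}^m$. Since $N_{\rm S}\le m/2$, at least half of the graphs are unseen. Given the sample, every prediction on an unseen graph has expected absolute error at least $\frac18$. The average risk is at least $\frac1{16}$, so some fixed labeling has at least this risk.

**Pseudo-dimension.** Interpolate each 0/1 pattern on $\mathcal E_N$ by a polynomial. Multiply these finitely many polynomials by one constant $\tau>0$ that makes them all admissible. By (7), the graphs $G_\lambda$ are shattered at the threshold $\tau/4$. Finally, Theorem 1 gives $2|\mathcal E_N|/D_N\ge1$. ∎

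## H Proof for Theorem 3

**Divergence term.** Every $h\in\mathcal H$ is permutation invariant and $\sqrt N$-Lipschitz for $\eta$. Indeed, let $P$ attain $\eta(G_1,G_2)$. If $A_1\ne PA_2P^{\mathsf T}$, then $\eta\ge\sqrt2$, while $|h(G_1)-h(G_2)|\le1$. Otherwise,

$$|h(G_1)-h(G_2)|\le\|\mathcal S(A_1)(X_1-PX_2)\|_1\le\sqrt N\,\eta(G_1,G_2).$$

For $h,h'\in\mathcal H$, the function $|h-h'|$ is therefore $2\sqrt N$-Lipschitz, and

$$\epsilon_{\rm T}(h)\le\mathbb E_{\rm T}|h-h'|+\epsilon_{\rm T}(h')\le\epsilon_{\rm S}(h)+\epsilon_{\rm S}(h')+2\sqrt NW_1+\epsilon_{\rm T}(h').$$

Taking the infimum over $h'$ gives $\epsilon_{\rm T}(h)\le\epsilon_{\rm S}(h)+2\sqrt NW_1+\omega$.

**Sampling term.** For two admissible filters,

$$\|h_{\mathcal S_1}-h_{\mathcal S_2}\|_\infty\le\sqrt N\max_{\lambda\in\mathcal E_N}|\mathcal S_1(\lambda)-\mathcal S_2(\lambda)|.$$

At radius $\rho\le1$, the admissible filters have log covering number $O(NC_\lambda/\rho)$ in the supremum norm (Kolmogorov & Tikhomirov, 1959). Rounding their values on $\mathcal E_N$ gives the alternative bound $O(|\mathcal E_N|\log(3/\rho))=O(N2^{N^2/2}/\rho)$.

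The loss class $\{|h-\hat h|:h\in\mathcal H\}$ thus has supremum-norm covering numbers satisfying $\log\mathcal N(\rho)=O(N^{3/2}\overline d/\rho)$. Symmetrization, Dudley's entropy bound and the bounded differences inequality (Wainwright, 2019, Chapters 4–5) give, with probability at least $1-\delta$,

$$\sup_{h\in\mathcal H}\{\epsilon_{\rm S}(h)-\hat\epsilon_{\rm S}(h)\}\le O\Big(\frac1{\sqrt{N_{\rm S}}}\int_0^1\sqrt{\log\mathcal N(\rho)}\,d\rho\Big)+\sqrt{\frac{\ln(1/\delta)}{2N_{\rm S}}}.$$

The integral is $O\big((N^{3/2}\overline d)^{1/2}\big)$, which proves (3).

**Converse.** Let both domains be point masses on the edgeless graph, with source features $0$ and target features $w\mathbf 1/\sqrt N$. Then $W_1=w$. The admissible filters $\mathcal S\equiv0$ and $\mathcal S\equiv1$ give the same source label, while their target labels differ by $\min\{1,\sqrt Nw\}$. For one of these two labelings, the learner's expected error is at least half that difference. ∎
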